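\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ql}{\underline{q}}

\title{Removing the Logarithmic Batch-Size Factor in the\\ Combinatorial Multi-Armed Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial semi-bandits with $L$ arbitrarily correlated arms, batches of size at most $K$, and a reward that is a weighted sum of $M$ Gini-smooth functions with total smoothness $\Gamma$. Merlis and Mannor bounded the leading term of the regret of their BC-UCB algorithm by $O(\Gamma^2H\log^2K\log T)$, where $H$ is the sum of the inverse gaps of the arms. Liu et al.\ later reduced $\log^2K$ to $\log K$. We show that this last factor is unavoidable for BC-UCB, and that other algorithms avoid it. Using the same approximation oracle, we obtain a regret of order $\Gamma^2H(\log T+\log(2K)\log(2LM))$, in which the coefficient of $\log T$ does not involve the batch size. The algorithm repeatedly discards its samples and replays a random half of a list of earlier actions. If exact maximization over the actions is allowed, we also remove the horizon-independent $\log K$ term, and we prove a problem-independent bound of $O(\Gamma\sqrt{LT})$ with no logarithmic factors. For probabilistic maximum coverage with $L\ge2K$, these results match the known lower bounds up to universal constants.
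\end{abstract}

\section{Introduction}

In the combinatorial multi-armed bandit (CMAB) problem, an agent repeatedly selects a batch of at most $K$ out of $L$ arms and observes an outcome from each selected arm. Its reward is a known, possibly nonlinear, function of the unknown means of these arms. A standard example is probabilistic maximum coverage (PMC), where the arms are random subsets of $M$ items and the agent wants their union to be large. A basic question is how the regret depends on $K$: a large batch has many uncertain parameters, but playing it also produces many samples.

\citet{mm19} showed that almost all of this dependence is captured by a single quantity $\Gamma$, the Gini-weighted smoothness of the reward. The leading term of their regret bound for the BC-UCB algorithm is $O(\Gamma^2H\log^2K\log T)$, where $H=\sum_j1/\Delta_{j,\min}$. Their lower bound has no $\log K$ factor, and they suggested that this factor is an artefact of the proof. \citet{liu22} removed one power of it by a better analysis. With another algorithm they also removed the second, but only for independent arms. For correlated arms, the best bounds we know of have leading terms
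\begin{equation}\label{eq:known}
O\big(\Gamma^2H\log K\log T\big)\qquad\text{and}\qquad O\big(\Gamma\sqrt{LT\log K\log T}\big).
\end{equation}

The remaining factor has a concrete cause. An optimistic algorithm may first rule out batches of size $1$, then batches of size $2$, then of size $4$, and so on, paying order $\Gamma^2H\log T$ for each size. Had it started with the largest batches, one such payment would have ruled out all of them. We prove that BC-UCB can behave in exactly this way, so no analysis of it improves on \eqref{eq:known}. The problem is hard to avoid when actions are only accessible through an oracle, since the oracle need not reveal a large batch until the smaller ones have been ruled out.

Our main result deals with this difficulty by making the discovery of batches cheap. We split time into phases, each of which uses its own samples and a confidence level much lower than usual. A phase begins by replaying a random half of the actions of the previous phase. Thus the algorithm climbs through the batch sizes essentially once, at low confidence, and afterwards only pays to restore what the halving removed. The resulting regret is of order $\Gamma^2H(\log T+\log(2K)\log(2LM))$, with any $(\alpha,\beta)$-approximation oracle and without any independence assumption.

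We then ask what is possible when computation is not restricted. We give one rule with regret of order $\Gamma^2H\log T$ at every horizon, and another with regret $O(\Gamma\sqrt{LT})$. Neither needs the reward to be monotone. The second determines the minimax regret of the PMC problem up to a constant when $T\ge L\ge2K$.

\section{Related Work}

The CMAB framework with approximation oracles is due to \citet{chen13}, and its regret bounds were sharpened by \citet{wang17}. For linear rewards, \citet{kveton15} proved tight problem-dependent bounds, and \citet{abl14} obtained the minimax rate $\sqrt{KLT}$, even against an adversary. For linear rewards under a cardinality constraint, \citet{ye25} adapted the MOSS index of \citet{ab09} and obtained $O(\log K\sqrt{KLT})$. These bounds are stated for linear or Lipschitz rewards and do not exploit Gini-smoothness.

The closest works to ours are \citep{mm19} and \citep{liu22,liu23}. The last two contain the bounds \eqref{eq:known} and extend them to probabilistically triggered arms, which we do not treat. \citet{mm20} proved lower bounds for general monotone rewards that match the upper bounds up to logarithmic factors.

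We borrow several ideas. The arcsine change of variables is the classical variance-stabilizing transform, and it already appears inside the proof of the sensitivity lemma of \citet{mm19}. Confidence intervals in these coordinates are Hellinger intervals, which were used for bandits by \citet{ucboost}. We charge regret to arms by the reverse amortization of \citet{wang17}, in the form that gives a single $\log K$ in \citep{liu22}. Estimating from the samples of a single epoch is a feature of the corruption-robust algorithm of \citet{gupta19}. Our first exact rule uses an index of the ESCB type \citep{combes15,degenne16}, as does the algorithm of \citet{liu22} for independent arms. The analysis of our second exact rule uses a log-barrier design in the spirit of \citet{kw60}; such designs are used for contextual bandits by \citet{foster20} and for semi-bandits by \citet{qin26}. To our knowledge, the new ingredients are the thinned replay with its potential argument, the comparison of widths in Appendix~\ref{app:exact}, and the recursion in Appendix~\ref{app:minimax}.

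\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{mm19}. The action set $\cA$ consists of nonempty subsets of $[L]=\{1,\dots,L\}$ of size at most $K\le L$, and every arm belongs to some action. The outcomes $X(t)\in[0,1]^{M\times L}$ are i.i.d.\ over the rounds, with mean $p$. The entries of $X(t)$ may depend on each other arbitrarily. In round $t$, the agent chooses $A_t\in\cA$ and then sees $X_{ij}(t)$ for all $i\in[M]$ and $j\in A_t$. The reward is $r(A;p)=\sum_iw_ir_i(A;p_i)$, where the weights $w_i\ge0$ and the functions $r_i\ge0$ are known.

\begin{definition}[\citealp{mm19}]\label{def:gini}
A function $f(A;x)$ is Gini-smooth with parameter $\gamma_g$ if, for every $A\in\cA$, it is continuous on $[0,1]^L$, depends only on $(x_j)_{j\in A}$, and is differentiable on $(0,1)^L$ with
\[
\sum_{j\in A}x_j(1-x_j)\Big(\frac{\partial f(A;x)}{\partial x_j}\Big)^2\le\gamma_g^2 .
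\]
It is monotone if it is nondecreasing in every $x_j$.
\end{definition}

The original definition also bounds the partial derivatives by a constant $\gamma_\infty$. We will not need that bound. Throughout, all $r_i$ are Gini-smooth with parameter $\gamma_g$, and we put $\bar M=\sum_iw_i$ and $\Gamma=\gamma_g\bar M>0$. For PMC, $r_i(A;x)=1-\prod_{j\in A}(1-x_j)$. The sum in Definition~\ref{def:gini} is then the probability that none of $|A|$ independent events occurs, times the probability that exactly one occurs. Hence $\gamma_g=1/2$ is valid for every $K$.

Given $q$, an $(\alpha,\beta)$-approximation oracle returns an action $B$ that satisfies $r(B;q)\ge\alpha\max_Ar(A;q)$ with probability at least $\beta$, conditionally on the past. Here $\alpha,\beta\in(0,1]$. Let $A^*$ maximize $r(\cdot\,;p)$, let $r_{\max}=r(A^*;p)$, and let $\Delta_A=\alpha r_{\max}-r(A;p)$. The regret is
\begin{equation}\label{eq:regret}
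R(T)=\alpha\beta r_{\max}T-\sum_{t=1}^T\E[r(A_t;p)]\le\E\Big[\sum_{t=1}^T\Delta_{A_t}\Big].
\end{equation}
We write $\Delta_{j,\min}$ for the smallest positive gap of an action containing $j$, or $\infty$ if there is none. We set $H=\sum_j1/\Delta_{j,\min}$ and $\Delta_{\max}=\max_A\max\{\Delta_A,0\}$. All logarithms are natural unless a base is shown.

We measure errors in the \emph{angle} $\phi(x)=2\arcsin\sqrt x\in[0,\pi]$. In this coordinate, Gini-smoothness is a Euclidean Lipschitz condition.

\begin{lemma}\label{lem:lip}
For all $A\in\cA$ and $x,y\in[0,1]^{M\times L}$,
\[
|r(A;x)-r(A;y)|\le\Gamma\Big(\sum_{j\in A}\sum_{i=1}^M\frac{w_i}{\bar M}\big(\phi(x_{ij})-\phi(y_{ij})\big)^2\Big)^{1/2}.
\]
\end{lemma}

Our algorithms work in phases and only use the samples of the current phase. The \emph{counter} $N_j$ is one plus the number of such samples of arm $j$, and $\hat p_{ij}$ is their mean, or $1/2$ if there are none. We define
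\[
V(A)=\sum_{j\in A}\frac1{N_j}.
\]
Fix a phase and an arm $j$, and continue the arm's samples by independent copies after the phase ends. Since $A_t$ is independent of $X(t)$, the resulting sequence is i.i.d.\ given the history at the start of the phase. Let $\hat p_{ij}[n]$ be the estimate at counter value $n$, and let
\[
\xi_{ij}(n)=\sup_{n'\ge n}\big|\phi(\hat p_{ij}[n'])-\phi(p_{ij})\big|,\qquad \xi_j(n)^2=\sum_{i=1}^M\frac{w_i}{\bar M}\,\xi_{ij}(n)^2 .
\]

\begin{lemma}\label{lem:conc}
Let $\xi$ be $\xi_{ij}$ or $\xi_j$, and let $n\ge1$. Given the history at the start of the phase, $\E[e^{n\xi(n)^2/16}]\le3$. In particular, $\E[\xi(n)^2]\le18/n$ and $\Pr\{n\xi(n)^2>x\}\le3e^{-x/16}$.
\end{lemma}

Both lemmas follow from standard arguments, which we give in Appendix~\ref{app:basic}.

\section{Algorithms}

\begin{algorithm}[ht]
\caption{TR-UCB (Thinned Replay UCB). Execution stops as soon as $T$ rounds have been played.}
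\label{alg:tr}
\begin{algorithmic}[1]
\STATE Start with an empty list $\cL$ and $v=-\infty$
\FOR{phase $m=1,\dots,P$}
\STATE Delete each entry of $\cL$ independently with probability $1/2$ \hfill(\emph{thinning})
\STATE Discard all samples, then play each remaining entry of $\cL$ once \hfill(\emph{replays})
\LOOP
\STATE Compute $q,\ql$ from \eqref{eq:index}, and let $B$ be the result of a query at $q$
\STATE If $r(B;\ql)>v$, set $v=r(B;\ql)$ and $I=B$
\STATE If $r(B;q)\le v$ or $\lambda V(B)\le\rho^{-2m}$, end the phase
\STATE Otherwise, play $B$ and append it to $\cL$ \hfill(\emph{new play})
\ENDLOOP
\ENDFOR
\STATE Play $I$ in all remaining rounds \hfill(\emph{final plays})
\end{algorithmic}
\end{algorithm}

Our main algorithm, TR-UCB, is given as Algorithm~\ref{alg:tr}. For a horizon $T\ge3$, its parameters are
\[
\rho=8LM\log T,\qquad\lambda=192\log\rho,\qquad P=1+\Big\lceil\frac{\log T}{2\log\rho}\Big\rceil .
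\]
Its upper and lower indices are defined by
\begin{equation}\label{eq:index}
\phi(q_{ij})=\min\Big\{\pi,\ \phi(\hat p_{ij})+\sqrt{\tfrac{\lambda}{N_j}}\Big\},\qquad
\phi(\ql_{ij})=\max\Big\{0,\ \phi(\hat p_{ij})-(\rho-1)\sqrt{\tfrac{\lambda}{N_j}}\Big\}.
\end{equation}
A \emph{query} at $q$ calls the oracle $\lceil3\beta^{-1}\log T\rceil$ times and returns the answer with the largest value of $r(\cdot\,;q)$. If $\beta=1$, a single call is enough. There are at most $T+P$ queries. Unlike BC-UCB, the algorithm evaluates $r$ at the actions returned by the oracle. It needs no other access to $\cA$, and it does not need to know $\Gamma$ or $\alpha$.

The list $\cL$ may contain an action many times. The parameter $\lambda$ grows only like $\log\log T$, so the upper index will fail in some phases. The lower index is much more cautious. It makes $v$ a reliable lower bound on the reward of the incumbent action $I$, and this limits the loss in a phase where optimism fails.

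\begin{theorem}\label{thm:main}
Let the functions $r_i$ be monotone and Gini-smooth. For every $T\ge3$, the regret of TR-UCB with an $(\alpha,\beta)$-approximation oracle satisfies
\[
R(T)\le\gamma_g^2\bar M^2\,\ell_T\sum_{j=1}^L\frac1{\Delta_{j,\min}}+\frac{9\Delta_{\max}}T,
\]
where $\ell_T=2500\log T+27000\log(2K)\log(8LM\log T)$.
\end{theorem}

\begin{corollary}\label{cor:free}
Under the same assumptions, $R(T)\le2\gamma_g\bar M\sqrt{LT\ell_T}+9\Delta_{\max}/T$.
\end{corollary}

The inequality $c\log\log T\le\log T+c\log c$, applied with $c=\log(2K)$, shows that
\[
\ell_T=O\big(\log T+\log(2K)\log(2LM)\big).
\]
For $K\ge2$ and $T\ge LM$, Theorem~\ref{thm:main} therefore improves the first bound in \eqref{eq:known} by a factor of order $\min\{\log K,\log T/\log(LM)\}$. For $T<LM$, the bound of \citet{mm19} is larger than the trivial bound $T\Delta_{\max}$. The earlier bounds also have a term proportional to $\gamma_\infty\log T$, which ours does not. We have not optimized the constants.

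The horizon need not be known. We can use the usual restarts with horizons $T_k=T_0^{2^k}$, taking $T_0=\lceil3(2LM)^{\log(2K)}\rceil$. Our proof bounds the sum of the positive gaps, so it also applies to an interrupted run. Since $\ell_{T_k}=O(\log T_k)$ and these terms grow geometrically, the regret at every time $T$ is $O(\Gamma^2H(\log T+\log T_0)+\Delta_{\max})$.

We next suppose that the agent knows $\Gamma$ and can maximize any function over $\cA$, for example by enumeration. Accordingly, we take $\alpha=\beta=1$. The batch size then disappears from the bounds entirely.

\begin{theorem}\label{thm:exact}
Let the functions $r_i$ be Gini-smooth, not necessarily monotone, and let $T\ge2$. The rule that keeps all its samples and always plays a maximizer of $r(A;\hat p)+2\Gamma\sqrt{48V(A)\log T}$ satisfies
\[
R(T)\le22000\,\gamma_g^2\bar M^2\sum_{j=1}^L\frac{\log T}{\Delta_{j,\min}}+\frac{3L\Delta_{\max}}T .
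\]
\end{theorem}

For the problem-independent bound we use replays again, this time without thinning. The \emph{full replay rule} runs in phases $m=0,1,2,\dots$. In phase $m$, it discards all samples and replays every new play of the earlier phases once. It then makes $4^m$ new plays, each of which maximizes the current value of
\begin{equation}\label{eq:linindex}
r(A;\hat p)+\frac{2^m\Gamma}{\sqrt L}\,V(A).
\end{equation}

\begin{theorem}\label{thm:minimax}
Let the functions $r_i$ be Gini-smooth, not necessarily monotone. For every $T\ge1$, the full replay rule satisfies $R(T)\le4600\,\gamma_g\bar M\sqrt{LT}$.
\end{theorem}

This removes the factor $\sqrt{\log K\log T}$ from the second bound in \eqref{eq:known}. For linear rewards, maximizing \eqref{eq:linindex} is a linear optimization problem over $\cA$. In general, Theorems~\ref{thm:exact} and~\ref{thm:minimax} are statistical results, and we make no claim that their rules can be implemented efficiently.

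\section{Proving the Regret Upper Bounds}

We prove Theorem~\ref{thm:main} and Corollary~\ref{cor:free} together. Fix a threshold $\theta\ge0$, and define the \emph{cost} of playing $A$ as $c(A)=\Delta_A\Ind{\Delta_A>\theta}$. Let $\delta_j=\max\{\Delta_{j,\min},\theta\}$ and $H_\theta=\sum_j1/\delta_j$. Then
\begin{equation}\label{eq:delta}
c(A)>0\quad\Longrightarrow\quad c(A)\ge\delta_j\ \text{ for all }j\in A .
\end{equation}

Write $e_{ij}=|\phi(\hat p_{ij})-\phi(p_{ij})|$ for the current errors. A phase is \emph{bad} if $N_je_{ij}^2>\lambda$ for some $i,j$ at one of its queries, and \emph{good} otherwise. Let $b_m$ be the length of the run of consecutive bad phases that ends at phase $m$, so that $b_m=0$ if phase $m$ is good. Let $\cE$ be the event that, at every query, the result satisfies $r(B;q)\ge\alpha\max_Ar(A;q)$, and $N_je_{ij}^2\le(\rho-1)^2\lambda$ for all $i,j$.

\begin{lemma}\label{lem:events}
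We have $\Pr\{\cE^c\}\le3/T^2$, and $\Pr\{b_m\ge b\}\le\rho^{-5b}$ for all $m$ and all integers $b\ge0$.
\end{lemma}

The proof is in Appendix~\ref{app:events}. Next we bound the gap of a new play by its \emph{width} $W(B)=\Gamma\sqrt{\lambda V(B)}$, evaluated at the query that returned it. Every additional bad phase weakens the bound by a factor of $\rho$ (see Appendix~\ref{app:gaps}).

\begin{lemma}\label{lem:gaps}
On $\cE$, the following hold.
\begin{enumerate}
\item[(i)] A new play $B$ in a good phase has $\Delta_B\le2W(B)$.
\item[(ii)] A new play $B$ in a bad phase $m$ has $\Delta_B\le2\rho^{b_m+1}W(B)$.
\item[(iii)] If all $P$ phases end, then $\Delta_I\le\rho^{b_P}\Gamma/\sqrt T$.
\end{enumerate}
\end{lemma}

By Lemma~\ref{lem:events}, long runs of bad phases are rare enough to offset these factors (see Appendix~\ref{app:bad}).

\begin{lemma}\label{lem:bad}
Let $C_{\rm bad}$ be the total cost of the new plays in bad phases, and $C_{\rm fin}$ that of the final plays. Then $\E[C_{\rm bad}\Ind{\cE}]\le5P\lambda\Gamma^2H_\theta$ and $\E[C_{\rm fin}\Ind{\cE}]\le2\Gamma^2H_\theta$.
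\end{lemma}

The main step concerns the good phases. If we analyzed them separately, we would get the product $P\log(2K)$. The replays turn this product into a sum.

\begin{lemma}\label{lem:good}
The total cost $C_{\rm good}$ of the new plays in good phases satisfies
\[
\E[C_{\rm good}\Ind{\cE}]\le8\lambda\Gamma^2H_\theta\big(2+\log(2K)+P\big).
\]
\end{lemma}

\begin{proof}
Let $a=4\lambda\Gamma^2$, and define the nonincreasing functions
\[
f_j(n)=2\min\Big\{\sqrt{\frac an},\ \frac a{n\delta_j}\Big\}\,\mathbf 1\Big\{n\le\frac{2Ka}{\delta_j^2}\Big\}.
\]
Splitting the integral at $a/\delta_j^2$ gives
\begin{equation}\label{eq:total}
\sum_{n\ge1}f_j(n)\le\int_0^\infty f_j(u)\,du=\frac{2a}{\delta_j}\big(2+\log(2K)\big).
\end{equation}
We assign the \emph{charge} $\sum_{j\in B}f_j(N_j)\ge0$ to every new play $B$, in good and bad phases alike.

We first check that, on $\cE$, the charge covers the cost in good phases. Suppose that $c(B)>0$, and let $D=2W(B)=\sqrt{aV(B)}$. The arms of $B$ with $1/N_j<V(B)/(2K)$ contribute at most half of $V(B)$. By Lemma~\ref{lem:gaps}(i),
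\[
c(B)\le D=\frac{aV(B)}D\le\sum_{j\in B}\frac{2a}{N_jD}\,\mathbf 1\Big\{N_j\le\frac{2Ka}{D^2}\Big\}\le\sum_{j\in B}f_j(N_j).
\]
The last step uses $D\ge\sqrt{a/N_j}$ and $D\ge\delta_j$, the latter by \eqref{eq:delta}.

It remains to bound the total charge. Let $n_j$ be one plus the number of entries of $\cL$ that contain $j$. Because of the replays, $n_j=N_j$ at every query. Consider the potential
\[
\Phi=\sum_{j=1}^L\sum_{n=1}^{n_j-1}f_j(n).
\]
It starts at zero, and each new play raises it by exactly the charge of that play. Apart from this, it changes only at thinnings. The total charge is therefore the final value of $\Phi$ plus the sum of its decreases. By \eqref{eq:total}, the final value is at most $2aH_\theta(2+\log(2K))$.

A thinning replaces $n_j$ by $n_j'$, where $n_j'-1\sim\mathrm{Bin}(n_j-1,1/2)$ given the past. Hence $\E[1/n_j']=2(1-2^{-n_j})/n_j\le2/n_j$. Since $f_j(n)\le2a/(n\delta_j)$, the conditional expectation of the decrease due to arm $j$ is at most
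\[
\frac{2a}{\delta_j}\,\E\Big[\frac{n_j-n_j'}{n_j'}\Big]\le\frac{2a}{\delta_j}.
\]
There are at most $P$ thinnings, so the expected total charge is at most $2aH_\theta(2+\log(2K)+P)$.
\end{proof}

We can now add up the costs. The new plays and the final plays each cost at most $T\Delta_{\max}$ on $\cE^c$, which contributes at most $3\Delta_{\max}/T$ to their expectation. A new play is replayed $k$ phases later only if it survives $k$ fair coin tosses, and these are independent of the history up to that play. Given this history, it is thus replayed at most $\sum_{k\ge1}2^{-k}=1$ times in expectation. So the expected cost of the replays is at most that of the new plays, and
\begin{align*}
\E\Big[\sum_{t=1}^Tc(A_t)\Big]
&\le2\lambda\Gamma^2H_\theta\big(16+8\log(2K)+13P\big)+2\Gamma^2H_\theta+\frac{9\Delta_{\max}}T\\
&\le\Gamma^2H_\theta\Big(2496\log T+\lambda\big(85+16\log(2K)\big)\Big)+\frac{9\Delta_{\max}}T
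\le\Gamma^2H_\theta\ell_T+\frac{9\Delta_{\max}}T .
\end{align*}
Here we used $\lambda P\le2\lambda+96\log T$, $\lambda\ge2$ and $85\le123\log(2K)$. By \eqref{eq:regret}, $R(T)\le\theta T+\E[\sum_tc(A_t)]$. Taking $\theta=0$ proves Theorem~\ref{thm:main}. Taking $\theta=\Gamma\sqrt{L\ell_T/T}$ and using $H_\theta\le L/\theta$ proves Corollary~\ref{cor:free}. \hfill$\blacksquare$

\medskip
Theorems~\ref{thm:exact} and~\ref{thm:minimax} are proved in Appendices~\ref{app:exact} and~\ref{app:minimax}. Both rest on the fact that an additive bonus cannot overlook a good action with a large width. In the first proof, this restricts the harmonic sum of each arm to a constant multiplicative range at each scale of the width. In the second, it makes the expected value of $V(B)$ contract from one phase to the next, so that no union bound is needed.

\section{Lower Bounds}

We first compare our results with the two lower bounds of \citet[Section~6]{mm19}, which hold for $\alpha=\beta=1$. They give a PMC instance with minimal gap $\Delta$ on which every consistent algorithm has $\liminf_TR(T)/\log T\ge\bar M^2(L-K)/(4\Delta)$. They also show that, for $L>K$, the worst-case regret of every algorithm over PMC instances is at least $\frac1{20}\bar M\min\{\sqrt{(L-K+1)T},T\}$.

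For PMC we have $\Gamma=\bar M/2$, and always $H\le L/\Delta$. When $L\ge2K$, TR-UCB with restarts thus matches the first bound up to a universal constant. When $T\ge L\ge2K$, Theorem~\ref{thm:minimax} shows that the minimax regret of PMC, over all action sets, is $\Theta(\bar M\sqrt{LT})$.

We now show that a change of algorithm was necessary. Recall that, for $M=1$, BC-UCB spends at most $L$ rounds sampling each arm once. Afterwards it plays the answer of the oracle at
\[
q_j(t)=\min\Big\{1,\ \hat p_j+\sqrt{\frac{6\hat V_j\log t}{n_j}}+\frac{9\log t}{n_j}\Big\},
\]
where, in this section, $n_j$, $\hat p_j$ and $\hat V_j$ are the number, mean and empirical variance of all samples of arm $j$ before round $t$.

\begin{proposition}\label{prop:lower}
Let $K=2^h\ge2$, and let $L-1$ be a positive multiple of $K$. For every sufficiently large $T$, there is a monotone Gini-smooth instance with $M=\bar M=1$, $\gamma_g=3/2$ and $\gamma_\infty=3$ on which BC-UCB with an exact oracle has
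\[
R(T)\ge\frac{H\log K\log T}{1600}=\sqrt{\frac{(L-1)T\log K\log T}{3200}} .
\]
\end{proposition}

\begin{proof}
Set
\[
\Delta^2=\frac{(L-1)\log K\log T}{800T},\qquad\nu=\frac{\log T}{400\Delta^2},\qquad\tau=(L-1)\nu=\frac{2T}{\log K},\qquad t_0=\lceil\sqrt T\rceil .
\]
Take $T$ so large that $\Delta\le1/4$, $16L\le t_0\le T/4$ and $Kt_0\le\tau$.

All arms are Bernoulli with mean $1/2$. The action $\{L\}$ has constant reward $\Delta$. For each level $k=0,\dots,h$, partition $[L-1]$ into blocks of size $2^k$. Every block $A$ of level $k$ is an action, with reward
\[
r(A;x)=c_k\,\psi\Big(\frac{2^{-k/2}}\Delta\sum_{j\in A}\big(x_j-\tfrac12\big)\Big),\qquad c_k=\Big(2-\frac k{h+1}\Big)\Delta .
\]
Here $\psi(z)$ equals $0$ for $z\le0$, $3z^2-2z^3$ on $[0,1]$, and $1$ for $z\ge1$. The partial derivatives lie in $[0,3\cdot2^{-k/2}]$, which gives the stated smoothness parameters. Every block has true reward $0$ and gap $\Delta$, so $H=(L-1)/\Delta$. Note that $c_0>\dots>c_h>\Delta$.

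By Hoeffding's inequality, with probability at least $1-L\sum_{n\ge1}2\max\{n,t_0\}^{-2}\ge1-4L/t_0\ge3/4$, the mean of the first $n$ samples of each arm is within $\sqrt{\log(\max\{n,t_0\})/n}$ of $1/2$ for all $n$. We work on this event. Let $t\ge t_0$, $u=\sqrt{\log t/n_j}$ and $d=|\hat p_j-1/2|\le u$. Since $\hat V_j=1/4-d^2\ge(1/2-d)^2$, the index before truncation exceeds $1/2$ by at least
\[
-d+\sqrt6\,(1/2-d)u+9u^2\ge(\sqrt6/2-1)u .
\]
As $\log t\ge\frac12\log T$, it follows that
\begin{equation}\label{eq:qlow}
q_j(t)-\tfrac12\ge\min\Big\{\tfrac12,\ \tfrac17\sqrt{\log T/n_j}\Big\}.
\end{equation}

Let $Y_t=\max\{\tau,\sum_{j<L}n_j\}$ at the start of round $t\ge t_0$. Suppose that $Y_t\le K\tau$, and let $k\in\{0,\dots,h\}$ be the smallest integer with $Y_t\le2^k\tau$. Some block of level $k$ has average count at most $2^k\nu$, so at least half of its arms have $n_j\le2^{k+1}\nu$. By \eqref{eq:qlow}, these arms have $q_j(t)-1/2\ge2^{1-k/2}\Delta$, and the other arms have $q_j(t)\ge1/2$. The value of this block under $q(t)$ is therefore $c_k$. It follows that the oracle returns a block of level at most $k$, and
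\[
Y_{t+1}\le Y_t+2^k\le Y_t(1+2/\tau).
\]
Since $Y_{t_0}=\tau$, induction gives $Y_t\le\tau e^{2(t-t_0)/\tau}\le K\tau$ for all $t\in[t_0,T]$. A block is played in each of these rounds, so $R(T)\ge\frac34\cdot\frac34T\Delta\ge T\Delta/2$. Both expressions in the statement are equal to $T\Delta/2$.
\end{proof}

For fixed $K$ and $L$ and large $T$, the regret of TR-UCB on these instances is $O(H\log T)$ with a universal constant. It is thus smaller than that of BC-UCB by a factor of order $\log K$. The instance depends on $T$, so the proposition concerns finite-time guarantees such as \eqref{eq:known}, and not the limit for a fixed instance.

\section{Summary}

We showed that, for Gini-smooth rewards and arbitrarily correlated arms, the coefficient of $\log T$ in the regret can be made independent of the batch size using only an approximation oracle. BC-UCB does not satisfy such a bound. With exact maximization, we obtained problem-dependent and problem-independent bounds in which the batch size plays no role beyond the smoothness parameter.

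Several questions remain open. We do not know whether the horizon-independent term $\log(2K)\log(2LM)$ can be removed, or the rate $\Gamma\sqrt{LT}$ attained, with polynomially many calls to an approximation oracle. Theorems~\ref{thm:exact} and~\ref{thm:minimax} use different rules, and we have not obtained both guarantees with one. Finally, it would be interesting to extend thinned replay to triggered arms, where replaying an action does not reproduce its set of observed arms.

\appendix

\section{Proofs of Lemmas~\ref{lem:lip} and~\ref{lem:conc}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
We have $\phi'(x)=1/\sqrt{x(1-x)}$. By the chain rule, $r_i(A;\cdot)$, viewed as a function of the angles of the arms in $A$, has a gradient of Euclidean norm at most $\gamma_g$ on $(0,\pi)^A$. The mean value theorem and continuity give
\[
|r_i(A;x_i)-r_i(A;y_i)|\le\gamma_g\Big(\sum_{j\in A}\big(\phi(x_{ij})-\phi(y_{ij})\big)^2\Big)^{1/2}.
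\]
Multiply by $w_i$, sum over $i$, and apply Jensen's inequality with the weights $w_i/\bar M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By convexity of the exponential, it is enough to bound the exponential moment for $\xi=\xi_{ij}$. The other two claims then follow from the inequalities of Jensen and Markov, since $16\log3\le18$. For $n=1$ we have $\xi(1)\le\pi$, and $e^{\pi^2/16}\le3$. So let $n\ge2$, and write $p=p_{ij}$. If $p\in\{0,1\}$, then $\xi(n)=0$ almost surely, so we assume that $0<p<1$.

Let $S_k$ be the sum of the first $k$ samples, and let $g(s)=\log(1-p+pe^s)$. Since $e^{sX}\le1-X+Xe^s$ for $X\in[0,1]$, the process $e^{sS_k-kg(s)}$ is a nonnegative supermartingale. For $u\in(p,1)$, choose $s>0$ with $su-g(s)=\kl(u,p)$, the Bernoulli relative entropy. Ville's inequality gives
\[
\Pr\{\exists k\ge n-1:\ S_k/k\ge u\}\le e^{-(n-1)\kl(u,p)} .
\]
If $x=\phi(u)-\phi(p)$, then by Jensen's inequality,
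\[
\kl(u,p)\ge-2\log\big(\sqrt{up}+\sqrt{(1-u)(1-p)}\big)=-2\log\cos(x/2)\ge x^2/4 .
\]
Lower deviations are symmetric, and angles outside $[0,\pi]$ do not occur. Therefore $\Pr\{\xi(n)>x\}\le2e^{-(n-1)x^2/4}\le2e^{-nx^2/8}$ for all $x>0$. Equivalently, $\Pr\{e^{n\xi(n)^2/16}>y\}\le2/y^2$ for $y>1$. The expectation is thus at most $1+\int_1^\infty2y^{-2}dy=3$.
\end{proof}

\section{Proof of Lemma~\ref{lem:events}}\label{app:events}

At every query, $N_j\le T$. If $2^s\le N_j<2^{s+1}$, then $N_je_{ij}^2\le2\cdot2^s\xi_{ij}(2^s)^2$. Condition on the history at the start of a phase, and apply Lemma~\ref{lem:conc} with a union bound over $i$, $j$ and $s$. The probability that $N_je_{ij}^2>x$ for some $i,j$ at some query of this phase is at most
\begin{equation}\label{eq:phase}
3LM(1+\log_2T)e^{-x/32}\le\rho e^{-x/32}.
\end{equation}
For $x=\lambda$, the right side is $\rho^{-5}$. Whether a phase is bad is determined before the next phase starts, so successive conditioning gives $\Pr\{b_m\ge b\}\le\rho^{-5b}$.

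Since $\rho\ge8\log T>8$, for $x=(\rho-1)^2\lambda$ the right side of \eqref{eq:phase} is $\rho^{1-6(\rho-1)^2}\le e^{-\rho}\le T^{-8}$. There are $P\le2+\frac14\log T\le T$ phases, and hence at most $2T$ queries. Each query fails with conditional probability at most $(1-\beta)^{3\beta^{-1}\log T}\le T^{-3}$. Altogether, $\Pr\{\cE^c\}\le T^{-7}+2T^{-2}\le3T^{-2}$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:gaps}}\label{app:gaps}

We work on $\cE$. At every query, $\ql\le p$, and the angles of $q_{ij}$ and $\ql_{ij}$ differ by at most $\rho\sqrt{\lambda/N_j}$. Monotonicity and Lemma~\ref{lem:lip} give
\begin{equation}\label{eq:lcb}
r(B;p)\ge r(B;\ql)\ge r(B;q)-\rho W(B).
\end{equation}
In particular, $r(I;p)\ge v$ at all times after the first query.

At a query in a good phase, $0\le\phi(q_{ij})-\phi(p_{ij})\le2\sqrt{\lambda/N_j}$. Hence
\begin{equation}\label{eq:opt}
\alpha r_{\max}\le\alpha r(A^*;q)\le r(B;q)\le r(B;p)+2W(B),
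\end{equation}
which proves (i).

Let $\epsilon_m=\Gamma\rho^{1-m}$, so that the test $\lambda V(B)\le\rho^{-2m}$ reads $W(B)\le\epsilon_{m+1}$. Consider the query that ends a good phase $m$. Either $r(B;q)\le v$, or $W(B)\le\epsilon_{m+1}$. In the second case, \eqref{eq:lcb} and the update of $v$ give $r(B;q)\le v+\epsilon_m$. By \eqref{eq:opt}, and because $v$ never decreases,
\begin{equation}\label{eq:cert}
\alpha r_{\max}\le v+\epsilon_m\quad\text{at all times after the end of a good phase }m .
\end{equation}
We also need a bound for the case where no phase has been good yet. All angles lie in $[0,\pi]$, so Lemma~\ref{lem:lip} shows that the result $B$ of any query satisfies
\[
\alpha r_{\max}\le\alpha r(A^*;q)+\pi\Gamma\sqrt K\le r(B;q)+\pi\Gamma\sqrt K\le r(B;p)+2\pi\Gamma\sqrt K .
\]
Since $2\pi\sqrt K\le\rho$, this gives
\begin{equation}\label{eq:crude}
\Delta_B\le\epsilon_0 .
\end{equation}

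Now let $B$ be a new play in a bad phase $m$, and let $m'=m-b_m$. The phase did not end at this query, so $r(B;q)>v$ and $W(B)>\epsilon_{m+1}$. If $m'\ge1$, then phase $m'$ is good and has ended, and \eqref{eq:cert} and \eqref{eq:lcb} give
\[
\Delta_B\le v+\epsilon_{m'}-r(B;q)+\rho W(B)\le\epsilon_{m'}+\rho W(B).
\]
If $m'=0$, the bound $\Delta_B\le\epsilon_{m'}+\rho W(B)$ follows from \eqref{eq:crude}. As $\epsilon_{m'}=\rho^{b_m+1}\epsilon_{m+1}\le\rho^{b_m+1}W(B)$, we obtain (ii).

For (iii), let $m'=P-b_P$. We have $\Delta_I\le\epsilon_{m'}$, by \eqref{eq:cert} and $r(I;p)\ge v$ if $m'\ge1$, and by \eqref{eq:crude} if $m'=0$. Finally, $\epsilon_{m'}=\rho^{b_P}\epsilon_P\le\rho^{b_P}\Gamma/\sqrt T$ by the choice of $P$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:bad}}\label{app:bad}

Consider a new play $B$ with $c(B)>0$ in a bad phase $m$. On $\cE$, Lemma~\ref{lem:gaps}(ii) and \eqref{eq:delta} give
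\[
c(B)\le\frac{4\rho^{2b_m+2}W(B)^2}{c(B)}\le4\rho^{2b_m+2}\lambda\Gamma^2\sum_{j\in B}\frac1{N_j\delta_j}.
\]
Within one phase, the plays that contain $j$ have distinct counter values in $[T]$. Their reciprocals sum to at most $1+\log T\le\rho$. The new plays of the phase therefore cost at most $4\rho^{2b_m+3}\lambda\Gamma^2H_\theta$. By Lemma~\ref{lem:events},
\[
\E\big[4\rho^{2b_m+3}\Ind{b_m\ge1}\big]\le4\sum_{b\ge1}\rho^{3-3b}\le5 .
\]
Summing over the $P$ phases proves the first claim.

Since $I$ is nonempty, \eqref{eq:delta} implies $c(I)\le c(I)^2H_\theta$. By Lemma~\ref{lem:gaps}(iii), $C_{\rm fin}\le\rho^{2b_P}\Gamma^2H_\theta$ on $\cE$. The second claim follows from $\E[\rho^{2b_P}]\le\sum_{b\ge0}\rho^{-3b}\le2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The rule has a single phase. Let $N_j(t)$ and $V_t$ be the values at the start of round $t$. Put $\Lambda=48\log T$, $W_t(A)=\Gamma\sqrt{\Lambda V_t(A)}$ and $D_t=W_t(A_t)$. By Lemma~\ref{lem:conc}, with probability at least $1-3L/T^2$ we have $n\xi_j(n)^2\le\Lambda$ for all $j$ and all $n\le T$. The complementary event contributes at most $3L\Delta_{\max}/T$ to the regret, so we assume that these inequalities hold.

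By Lemma~\ref{lem:lip}, the index of an action $A$ lies between $r(A;p)+W_t(A)$ and $r(A;p)+3W_t(A)$. Since $A_t$ has the largest index,
\begin{equation}\label{eq:nohide}
\Delta_{A_t}+W_t(B)\le\Delta_B+3D_t\qquad\text{for all }B\in\cA .
\end{equation}
Taking $B=A^*$ gives $\Delta_{A_t}\le3D_t$.

For $k\in\mathbb Z$, let $G_k=\{t\le T:2^k\le D_t<2^{k+1}\}$. Suppose that $G_k$ is nonempty, and let $s$ be its first round. For $t\in G_k$, apply \eqref{eq:nohide} in round $s$ to the later action $B=A_t$. This yields
\[
W_s(A_t)\le\Delta_{A_t}+3D_s\le9D_t,\qquad\text{that is,}\qquad V_s(A_t)\le81V_t(A_t).
\]
The arms with $N_j(t)>162N_j(s)$ thus contribute at most $V_s(A_t)/162\le V_t(A_t)/2$ to $V_t(A_t)$. Consequently,
\[
\Delta_{A_t}\le3D_t=\frac{3\Gamma^2\Lambda V_t(A_t)}{D_t}\le6\Gamma^2\Lambda\,2^{-k}\sum_{j\in A_t}\frac{\Ind{N_j(s)\le N_j(t)\le162N_j(s)}}{N_j(t)} .
\]
We sum this over the rounds $t\in G_k$ with $\Delta_{A_t}>0$. The fractions that belong to one arm add up to at most $1+\log162\le6.1$. Moreover, arm $j$ appears only if $\Delta_{j,\min}\le3D_t<6\cdot2^k$, and the sum of $2^{-k}$ over all such $k$ is at most $12/\Delta_{j,\min}$. Therefore
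\[
\sum_{t=1}^T\Delta_{A_t}\le6\cdot6.1\cdot12\,\Gamma^2\Lambda H\le22000\,\Gamma^2H\log T ,
\]
as required. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

By rescaling the reward, we may assume that $\Gamma=1$. The following design depends on the true gaps and is used only in the analysis.

\begin{lemma}\label{lem:design}
For every $\eta>0$, there is a distribution $\mu$ on $\cA$, with marginals $x_j=\Pr_{B\sim\mu}\{j\in B\}>0$, such that $\E_{B\sim\mu}[\Delta_B]\le\eta$ and $\sum_{j\in A}1/x_j\le L(1+\Delta_A/\eta)$ for all $A\in\cA$.
\end{lemma}

\begin{proof}
Let $\mu$ maximize $\frac\eta L\sum_j\log x_j-\E_{B\sim\mu}[\Delta_B]$. This function is upper semicontinuous on the simplex and finite at the uniform distribution. So a maximizer exists, and its marginals are positive. The derivative in the direction of the point mass at $A$ is nonpositive, which means that
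\[
\frac\eta L\sum_{j\in A}\frac1{x_j}+\E_{B\sim\mu}[\Delta_B]\le\eta+\Delta_A .
\]
Both terms on the left are nonnegative. This proves the second claim and, with $A=A^*$, the first.
\end{proof}

We let the rule run forever. Let $\eta_m=2^{-m}\sqrt L$, let $R_m$ be the sum of the gaps of the new plays of phase $m$, and let $V^{(m)}$ be the value of $V$ right after the replays of phase $m$. We prove by induction that
\begin{equation}\label{eq:induction}
\E[V^{(m)}(B)]\le1600\,(\eta_m^2+\eta_m\Delta_B)\qquad\text{for all }B\in\cA,
\end{equation}
and we bound $\E[R_m]$ along the way. For $m=0$, \eqref{eq:induction} holds because $V^{(0)}(B)=|B|\le L=\eta_0^2$.

Assume \eqref{eq:induction} for some $m$. Write $n=4^m$, $\eta=\eta_m$ and $y=\E[R_m]/(n\eta)$, and note that $n\eta^2=L$. Let $s_j$ be the counter of arm $j$ after the replays. It is determined by the earlier phases, so Lemma~\ref{lem:conc} applies at this counter value. Let $k_j$ be the number of new plays of phase $m$ that contain $j$. Then $V^{(m+1)}(B)=\sum_{j\in B}1/(s_j+k_j)$.

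\paragraph{Step 1: comparison with a fixed action.}
For a new play in round $t$, let $E_t(A)^2=\sum_{j\in A}\xi_j(N_j(t))^2$. The index \eqref{eq:linindex} equals $r(A;\hat p)+V_t(A)/\eta$. By the choice of $A_t$ and Lemma~\ref{lem:lip}, every fixed $B$ satisfies
\[
\Delta_{A_t}+V_t(B)/\eta\le\Delta_B+E_t(B)+E_t(A_t)+V_t(A_t)/\eta .
\]
Let $z=\Delta_B/\eta$. We have $V_t(B)\ge V^{(m+1)}(B)$ and $E_t(B)^2\le\sum_{j\in B}\xi_j(s_j)^2$. By Lemma~\ref{lem:conc} and \eqref{eq:induction},
\[
\E[E_t(B)]\le\sqrt{18\,\E[V^{(m)}(B)]}\le170\eta\sqrt{1+z}.
\]
Let $Q=\sum_tE_t(A_t)^2$ and $G=\sum_tV_t(A_t)$, where the sums are over the $n$ new plays. By Cauchy--Schwarz, $\sum_tE_t(A_t)\le\sqrt{nQ}$. Summing over the new plays, taking expectations and dividing by $n\eta$, we obtain
\begin{equation}\label{eq:rec}
y+\frac{\E[V^{(m+1)}(B)]}{\eta^2}\le z+170\sqrt{1+z}+\sqrt{\frac{\E[Q]}L}+\frac{\E[G]}L .
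\end{equation}

\paragraph{Step 2: bounding $G$ and $Q$ by the growth of the counters.}
Let $S=\sum_j(k_j/s_j)^{1/4}$. For integers $s\ge1$ and $k\ge0$,
\begin{equation}\label{eq:quarter}
\sum_{u=s}^{s+k-1}\frac1u\Big(\frac us\Big)^{1/4}\le s^{-1/4}\sum_{u=1}^ku^{-3/4}\le4\Big(\frac ks\Big)^{1/4}.
\end{equation}
Hence $G=\sum_j\sum_{u=s_j}^{s_j+k_j-1}1/u\le4S$. Similarly, $Q=\sum_j\sum_{u=s_j}^{s_j+k_j-1}\xi_j(u)^2$. Here the range of summation depends on the errors, so we first separate the two. Applying $\log w\le w$ to $w=(s_j/u)e^{u\xi_j(u)^2/16}$ gives
\[
\xi_j(u)^2\le\frac{16}u\log\frac u{s_j}+\frac{16s_j}{u^2}\,e^{u\xi_j(u)^2/16}.
\]
By \eqref{eq:quarter} and $\log w\le\frac32w^{1/4}$, the first terms sum to at most $96S$. We sum the second terms over all $u\ge s_j$. By Lemma~\ref{lem:conc} and $\sum_{u\ge s}s/u^2\le2$, their expected sum is at most $96$ for each arm. Thus $\E[Q]\le96(L+\E[S])$.

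\paragraph{Step 3: bounding the growth of the counters.}
Take $\mu$ and $x$ from Lemma~\ref{lem:design}. Its two properties and \eqref{eq:induction} give
\[
\E\Big[\sum_j\frac{k_j}{x_j}\Big]=\E\Big[\sum_t\sum_{j\in A_t}\frac1{x_j}\Big]\le Ln(1+y),\qquad
\E\Big[\sum_j\frac{x_j}{s_j}\Big]=\sum_{A\in\cA}\mu(A)\,\E[V^{(m)}(A)]\le3200\eta^2 .
\]
By H\"older's inequality, $S\le L^{1/2}(\sum_jk_j/x_j)^{1/4}(\sum_jx_j/s_j)^{1/4}$. The right side is jointly concave in the two sums. Hence $\E[S]\le L(3200(1+y))^{1/4}\le L\sigma$, where $\sigma=8(1+y)^{1/4}$.

\paragraph{Step 4: closing the induction.}
By Steps 2 and 3, the last two terms of \eqref{eq:rec} add up to at most
\[
\sqrt{96(1+\sigma)}+4\sigma\le25+5\sigma=25+40(1+y)^{1/4}\le116+y/2 .
\]
Here we used the inequality of arithmetic and geometric means, and the tangent bound $w^{1/4}\le9/4+w/108$. The gaps are bounded, so $y$ is finite, and \eqref{eq:rec} becomes
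\[
\frac y2+\frac{\E[V^{(m+1)}(B)]}{\eta^2}\le286(1+z).
\]
Since $\eta=2\eta_{m+1}$ and $4\cdot286\le1600$, this proves \eqref{eq:induction} for $m+1$. With $B=A^*$, it also gives $y\le572$, that is, $\E[R_m]\le572\sqrt L\,2^m$.

Including its replays, phase $m$ has regret $\sum_{l\le m}R_l$, whose expectation is at most $572\sqrt L\,2^{m+1}$. The first $T$ rounds lie in the phases $m\le m_T=\lceil\log_4T\rceil$, and $2^{m_T}\le2\sqrt T$. All gaps are nonnegative, so
\[
R(T)\le572\sqrt L\,2^{m_T+2}\le4576\sqrt{LT},
\]
which completes the proof. \hfill$\blacksquare$

\end{document}
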